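# A short proof that neural network losses are not (L_0, L_1)-smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper proved in 2024 that the $L2$ and cross-entropy losses of a feedforward network with at least two hidden layers are not $(L_0,L_1)$-smooth, provided the activation is twice differentiable and has a simple zero. We give a three-paragraph proof that uses only the chain rule and treats both losses at once. The same proof covers one hidden layer, which Cooper left open, and every nonconstant twice differentiable activation.

## 1. Introduction

Convergence proofs for gradient methods usually begin with a bound on the Hessian. A constant bound is too much to ask of a neural network, so Zhang-He-Sra-Jadbabaie [9] proposed the $(L_0,L_1)$-smoothness condition, which allows the bound to grow linearly with the gradient. Cooper [3, Theorems 12 and 14] showed that deep feedforward networks violate even this condition. That proof calculates every first and second derivative of the network along a line in parameter space. Here we show how to do without these calculations.

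The mechanism involves one neuron. Give a neuron in the last hidden layer zero incoming weights and an outgoing weight $t$. Its bias then acts as a second output bias, with an effect proportional to $t$. The loss is strictly convex in the corresponding output bias, so its second derivative in the hidden bias has order $t^2$. The gradient is only $O(t)$, because the network is linear in its last layer.

Our **main contribution** is a short proof of the following theorem, which contains both of Cooper's main theorems and their extension to subquadratic bounds.

**Theorem** *[Theorem 3] Take any feedforward network with $\ell\ge1$ hidden layers and a nonconstant twice differentiable activation. On any data set, its $L2$ and cross-entropy losses fail to be $\psi$-smooth for every subquadratic $\psi$. In particular, they are not $(L_0,L_1)$-smooth for any $L_0,L_1$.*

Our **second contribution** is a supplement, not needed for the theorem above. At the depths Cooper considers, the word "subquadratic" can be removed.

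**Theorem** *[Theorem 6] If moreover $\ell\ge2$, these losses are not $\psi$-smooth for any nondecreasing $\psi$.*

Section 2 reviews earlier work, and Section 3 compares our argument with the original. Appendix A fixes notation, Appendix B contains the short proof, and Appendix C proves the supplement.

## 2. Related work

The condition of [9] was generalized by Li-Qian-Tian-Rakhlin-Jadbabaie [5]. We write $\psi$ for their function $\ell$, since we use $\ell$ for depth.

**Definition 1 (see [5, 9])** *Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. A twice differentiable function $L:\mathbb R^d\to\mathbb R$, with Hessian $\mathbf HL$, is $\psi$-smooth if*

$$\|\mathbf HL(\rho)\|\le\psi(\|\nabla L(\rho)\|)\qquad\text{for all }\rho\in\mathbb R^d. \tag{1}$$

*We call $\psi$ subquadratic if $\psi(r)=o(r^2)$ as $r\to\infty$. The case $\psi(r)=L_0+L_1r$ is $(L_0,L_1)$-smoothness.*

**Remark 2** *Either the operator norm or the Frobenius norm may be used in (1), as each dominates every entry of the matrix. There is no loss in taking $L_0,L_1\ge0$, since replacing them by their absolute values weakens the condition.*

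Patel-Zhang-Tian [7] found a small feedforward network and a small recurrent network whose losses are not $(L_0,L_1)$-smooth. Cooper [3] then treated arbitrary widths and data, for $\ell\ge2$ and activations with $\sigma(c)=0\ne\sigma'(c)$ at some point $c$. This is the closest work to ours, and the only earlier proof we know in that generality.

Short computations are available for particular networks. Two-layer examples are given by Tyurin [8, Section 2] and by Alimisis-Islamov-Lucchi [1, Appendix F], who also send one weight to infinity and compare growth rates. Patel-Varner [6] rule out every bound $\psi(r)=C_0+C_1r^q$ for deep linear classifiers on a specific two-point data set. Flynn-Kagawa-Yousefian-Park-Luo-Kim [4, Proposition 5.2] rule out every $\psi$ for a tanh network with one hidden layer and one data point. Theorem 6 reaches the conclusion of these last two works for general deep networks and data.

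### 2.1. Assumptions

**Assumption 1** *The activation $\sigma:\mathbb R\to\mathbb R$ is twice differentiable and not constant.*

This is weaker than the assumption in [3]. For instance, it admits the logistic sigmoid and softplus, which have no zeros.

**Assumption 2** *For cross-entropy loss, there are at least two classes and each label is a probability vector.*

## 3. Roadmap

We take from [3] the idea of freezing the hidden layers, scaling the output weights by $t$, and inspecting the diagonal Hessian entry of a bias in the last hidden layer. The difference lies in how the two growth rates are obtained.

In [3], three inductions over the layers (Lemmas 9–11 there) determine all first and second derivatives of the network, with cases for each combination of weights and biases. These are substituted into the full gradient and Hessian of each loss, and the two losses use different output matrices. Two observations replace all of this.

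First, a diagonal Hessian entry is the second derivative of a function of one variable, so we may fix every other parameter *before* differentiating. The network is then constant in its input, and the architecture drops out. The loss and the data enter only through one scalar function $\Phi$, about which we need only $\Phi''(0)>0$.

Second, to bound the gradient we need not know the derivatives of the hidden layers. Those layers do not move with $t$, so their derivatives are constants.

## 4. Conclusion

The failure of $(L_0,L_1)$-smoothness can be seen in a single hidden neuron and its outgoing weight. Together, Theorem 3 and Proposition 5 settle the question for all feedforward networks with twice differentiable activation: either loss is $(L_0,L_1)$-smooth exactly when there is no hidden layer or the activation is constant.

As in [3], the obstruction lies at large parameter values. It does not exclude useful bounds on the region that an optimizer actually visits.

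## 5. Broader Impacts

This note is mathematical, and we foresee no direct societal effect. A short argument may help readers check whether a convergence guarantee applies to their own model.

## References

[1] Foivos Alimisis, Rustem Islamov, and Aurelien Lucchi. Why do we need warm-up? A theoretical perspective, 2025. arXiv:2510.03164.

[2] Y. Cooper. The critical locus of overparameterized neural networks, 2020. arXiv:2005.04210.

[3] Y. Cooper. A theoretical study of the $(L_0,L_1)$-smoothness condition in deep learning. In *OPT2024: 16th Annual Workshop on Optimization for Machine Learning*, 2024.

[4] Thomas Flynn, Ai Kagawa, Farzad Yousefian, Yesom Park, Xihaier Luo, and Kibaek Kim. A Riemannian perspective on generalized smoothness, 2026. arXiv:2612.32384.

[5] Haochuan Li, Jian Qian, Yi Tian, Alexander Rakhlin, and Ali Jadbabaie. Convex and non-convex optimization under generalized smoothness. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

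[6] Vivak Patel and Christian Varner. Recent advances in non-convex smoothness conditions and applicability to deep linear neural networks, 2024. arXiv:2409.13672.

[7] Vivak Patel, Shushu Zhang, and Bowen Tian. Global convergence and stability of stochastic gradient descent. In *Advances in Neural Information Processing Systems*, volume 35, pages 36014–36025, 2022.

[8] Alexander Tyurin. Toward a unified theory of gradient descent under generalized smoothness, 2024. arXiv:2412.11773.

[9] Jingzhao Zhang, Tianxing He, Suvrit Sra, and Ali Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. In *International Conference on Learning Representations*, 2020.

## Appendix A. Background and notation

### A.1. Feedforward networks

A network with $\ell$ hidden layers, of any positive widths, computes

$$h^0(x)=x,\qquad h^i(x)=\sigma\big(M^ih^{i-1}(x)+b^i\big)\quad(1\le i\le\ell),\qquad f_\rho(x)=Wh^\ell(x)+a\in\mathbb R^k,$$

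with $\sigma$ acting entrywise. The parameter vector is $\rho=(\theta,W,a)$, where $\theta$ lists the entries of all the $M^i$ and $b^i$. Thus $h^\ell$ depends on $\theta$, but not on $W$ or $a$. We write $e_1,\dots,e_k$ for the standard basis of $\mathbb R^k$.

### A.2. The loss function L

For data $(x_s,y_s)$, $s=1,\dots,n$, with $n\ge1$, the loss is $L(\rho)=\sum_s\phi_s(f_\rho(x_s))$, where

$$\phi_s(z)=\|z-y_s\|^2\quad(L2),\qquad\qquad \phi_s(z)=\log\sum_{j=1}^k e^{z_j}-\langle y_s,z\rangle\quad(\text{cross-entropy}).$$

As a composition of twice differentiable maps, $L$ is twice differentiable.

Let $\Phi(v)=\sum_s\phi_s(ve_1)$ be the loss of the constant prediction $ve_1$, and let $\bar y$ be the mean of the first coordinates of the labels. For $L2$ loss,

$$\Phi'(v)=2n(v-\bar y),\qquad\Phi''(v)=2n. \tag{2}$$

For cross-entropy loss, with $p=e^v/(e^v+k-1)\in(0,1)$,

$$\Phi'(v)=n(p-\bar y),\qquad\Phi''(v)=np(1-p). \tag{3}$$

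In both cases $\Phi''>0$.

## Appendix B. (L_0, L_1)-smoothness, both losses

**Theorem 3** *Let $\ell\ge1$, and let $L$ be the $L2$ or cross-entropy loss, under Assumptions 1 and 2. Then $L$ is not $\psi$-smooth for any subquadratic $\psi$. In particular, $L$ is not $(L_0,L_1)$-smooth for any $L_0,L_1$.*

**Proof** Choose $c$ with $\sigma'(c)\ne0$. Define $\rho(t)$ by

$$b^\ell_1=c,\qquad W_{11}=t,\qquad a_1=-t\sigma(c),$$

with all other parameters zero. Since $M^\ell=0$, adding $u$ to $b^\ell_1$ makes the network output $t\big(\sigma(c+u)-\sigma(c)\big)e_1$ on every input. In particular, $f_{\rho(t)}=0$ for all $t$.

*The Hessian.* As a function of $u$, the loss is $\Phi\big(t(\sigma(c+u)-\sigma(c))\big)$. Its second derivative at $u=0$ is

$$\Phi''(0)\,\sigma'(c)^2\,t^2+\Phi'(0)\,\sigma''(c)\,t. \tag{4}$$

This is a diagonal entry of $\mathbf HL(\rho(t))$, and its leading coefficient is positive. Hence $\|\mathbf HL(\rho(t))\|\ge\kappa t^2$ for some $\kappa>0$ and all large $t$.

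*The gradient.* Since $f_{\rho(t)}=0$, each partial derivative of $L$ at $\rho(t)$ has the form $\partial L=\sum_s\langle\nabla\phi_s(0),\partial f_\rho(x_s)\rangle$. Differentiating $f_\rho=Wh^\ell+a$ at $\rho(t)$ gives

$$\frac{\partial f_\rho}{\partial a_j}=e_j,\qquad\frac{\partial f_\rho}{\partial W_{jm}}=h^\ell_m\,e_j,\qquad\frac{\partial f_\rho}{\partial\theta_i}=t\,\frac{\partial h^\ell_1}{\partial\theta_i}\,e_1. \tag{5}$$

As $\theta$ does not depend on $t$, neither do $h^\ell$ and its derivatives. Hence $\|\nabla L(\rho(t))\|\le Ct$ for some $C>0$ and all $t\ge1$. Now (1) would give $\kappa t^2\le\psi(Ct)=o(t^2)$ as $t\to\infty$, a contradiction. ■

This completes the proof of Cooper's theorems. The remaining results are supplements.

**Remark 4** *The proof also allows residual connections between hidden layers, $h^i=h^{i-1}+\sigma(M^ih^{i-1}+b^i)$ for any of the layers $i\ge2$. With the hidden weights zero, $h^\ell_1$ becomes $\sigma(c+u)+\gamma$, where $\gamma$ is independent of $x$, $u$ and $t$. It suffices to take $a_1=-t(\sigma(c)+\gamma)$.*

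Neither the hidden layer nor the nonconstancy of $\sigma$ can be dropped. The case $\ell=0$ below is due to Cooper [3, Theorems 13 and 15].

**Proposition 5** *If $\ell=0$ or $\sigma$ is constant, then $\mathbf HL$ is bounded for both losses.*

**Proof** In these cases $f_\rho(x_s)=A_s\rho$ for fixed matrices $A_s$, so $\mathbf HL(\rho)=\sum_sA_s^T\,\mathbf H\phi_s(A_s\rho)\,A_s$. The matrix $\mathbf H\phi_s(z)$ is either $2I$ or $\operatorname{diag}(q)-qq^T$, where $q$ is the probability vector $\operatorname{softmax}(z)$. Both are bounded. ■

## Appendix C. Arbitrary growth functions

With a second hidden layer, we can keep the gradient bounded by fitting the output bias to the labels. Points with vanishing weight matrices and a fitted output bias are a known source of critical points; see [2].

**Theorem 6** *In the setting of Theorem 3, suppose $\ell\ge2$. Then there is a sequence of parameter vectors along which $\|\nabla L\|$ is bounded and $\|\mathbf HL\|\to\infty$. Hence $L$ is not $\psi$-smooth for any nondecreasing $\psi$.*

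**Proof** Modify $\rho(t)$ by taking $a_1=v-t\sigma(c)$, so that the network outputs $ve_1$. The formulas (5) are unchanged, and the Hessian entry (4) becomes

$$\sigma'(c)^2\,t^2\Phi''(v)+\sigma''(c)\,t\Phi'(v).$$

Both hidden weight matrices $M^1$ and $M^2$ vanish. Changing a single parameter leaves at least one of them zero, so the network stays constant in $x$. The derivatives (5) are therefore independent of $x$, and

$$\partial L=\langle G(v),\partial f_\rho\rangle,\qquad\text{where }G(v)=\sum_s\nabla\phi_s(ve_1).$$

By (5), each partial derivative of $L$ is a fixed multiple of some $G_j(v)$ or of $tG_1(v)=t\Phi'(v)$. So it suffices to keep $G(v)$ and $t\Phi'(v)$ bounded while $t^2\Phi''(v)\to\infty$.

For $L2$ loss, fix $v=\bar y$ and let $t\to\infty$. Then $G(v)$ is fixed, and (2) gives $t\Phi'(v)=0$ and $t^2\Phi''(v)=2nt^2$.

For cross-entropy loss, $G$ is bounded because each $\nabla\phi_s$ is a difference of two probability vectors. The number $p$ in (3) takes every value in $(0,1)$, and $\bar y\in[0,1]$. Let $p\to\bar y$ with $p\ne\bar y$, and put $t=1/|p-\bar y|$. Then

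$$|t\Phi'(v)|=n,\qquad t^2\Phi''(v)=\frac{np(1-p)}{(p-\bar y)^2}\longrightarrow\infty.$$

The limit holds even when $\bar y\in\{0,1\}$, since the zeros of the numerator are simple. ■
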